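# How Constant Must the Noise Be? A Sharp Threshold for Reading the Optimum off Random Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The noisy quadratic theory of random search reads a model's best possible performance off the distribution of its scores. It assumes that seed noise has constant variance, while experiments can only show that the variance levels off near the optimum. We determine exactly how fast it must level off. Assume normal noise, bounded means and variances, and a quadratic optimum with $\gamma$ effective hyperparameters. Let $u$ be a configuration's gap to the best mean score. The score distribution identifies that best mean among problems whose variance approaches its limit within $o(u^{\gamma/2})$ for $\gamma\le3$, within $cu^2\log^2(1/u)$ for $\gamma=4$ and $c<1/(2\pi)$, or within $cu^2$ for $\gamma\ge5$ and $c<c_\gamma$. Here $c_\gamma$ is the inverse square of the largest zero of a Hermite function. All these rates and constants are sharp. At each threshold, we construct a quadratic surface whose scores follow any given noisy quadratic with positive noise *exactly*, although its optimum is higher by any desired amount. No number of scores can expose the difference.

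## 1 Introduction

Random search leaves behind a list of scores. *An Asymptotic Theory of Random Search for Hyperparameters in Deep Learning* (henceforth ATRS) turns that list into a measurement of the loss surface. It fits a four-parameter distribution, the noisy quadratic, and interprets the parameters as the best mean score, the seed variance, the effective number of hyperparameters, and the concentration near the optimum. Later work uses this fit to build confidence intervals and to judge whether tuning is complete (Lourie et al., 2025; 2026).

The interpretation assumes that seed noise has constant variance. ATRS tests this assumption by retraining eight configurations, and finds a variance that is inflated for poor ones and flattens for good ones. A natural improvement would therefore assume only that the variance *converges* at the optimum. How far can the assumption be relaxed?

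Away from the optimum, the variance can be any bounded function. Near the optimum, it must converge faster than a threshold that depends on the effective number of hyperparameters. At the threshold itself there are *impostors*: problems that reproduce a noisy quadratic exactly and have a different optimum. An impostor has the same tuning curve at every budget, and every goodness-of-fit test treats it as the real thing.

> **A Threshold for Random Search**
>
> Assume normal noise, bounded means and variances, and a quadratic tail with $\gamma$ effective hyperparameters. Let $\kappa$ be the limit superior of $|\text{variance}-\sigma^2|/\rho_\gamma(u)$ as the gap $u$ to the best mean tends to 0.
>
> | $\gamma$ | $\rho_\gamma(u)$ | $c_\gamma$ |
> |---|---|---|
> | 1, 2, 3 | $u^{\gamma/2}$ | $0$ |
> | 4 | $u^2\log^2(1/u)$ | $1/(2\pi)$ |
> | 5 or more | $u^2$ | $(\text{largest zero of }H_{\gamma/2-1})^{-2}$ |
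>
> **Below the threshold.** Among problems with $\kappa=0$ or $\kappa<c_\gamma$, the score distribution determines the best mean and the variance there.
>
> **At the threshold.** Every noisy quadratic with positive noise is also the score distribution of problems with arbitrarily higher best means. These have $\kappa=c_\gamma$ if $\gamma\ge4$, and any chosen $\kappa>0$ if $\gamma\le3$.

Here $H_\nu$ is the probabilists' Hermite function (§A.1). For example, $c_6=1$, $c_8=1/3$, and $c_{10}=1/(3+\sqrt6)$. We explain the results in §2, check one case by hand in §3, and give formal statements and proofs in §A.

## 2 A Theory of Nearly Constant Noise

### 2.1 Formalizing Nearly Constant Noise

A *tuning problem* consists of random hyperparameters $X$, a bounded mean function $g$, and a bounded variance function $v\ge0$. Its score, which we maximize, is
$$Y=g(X)+\sqrt{v(X)}\,Z,$$
where $Z$ is an independent standard normal. Write
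$$U=\beta-g(X),\qquad W=v(X)-\sigma^2 .$$
The problem *has parameters* $(\omega,\beta,\gamma,\sigma)$, with $\omega,\sigma>0$ and $\gamma$ a positive integer, if $U\ge0$ and, as $u\downarrow0$,
$$\mathbb P(U\le u)\sim\omega u^{\gamma/2},\qquad \operatorname*{ess\,sup}_{U\le u}|W|\to0. \tag{1}$$
The first condition is the conclusion of the deterministic limit theorem in ATRS (Theorem E.2). The second says that the variance converges. We measure its speed by the *drift*,
$$\kappa=\lim_{u\downarrow0}\ \operatorname*{ess\,sup}_{U\le u}\frac{|W|}{\rho_\gamma(U)} .$$
The noise *settles* if $\kappa=0$ or $\kappa<c_\gamma$.

Our main tool is the moment generating function. For complex $z$,
$$\mathbb E e^{zY}=e^{\beta z+\sigma^2z^2/2}\;\mathbb E\,e_z(U,W),\qquad e_z(u,w):=e^{-zu+z^2w/2}. \tag{2}$$
Measure two problems from the same reference point $(\beta,\sigma^2)$. They then have the same score distribution exactly when $\mathbb E\,e_z$ agrees for all $z$.

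### 2.2 The Settled Case

Once the variance varies, the far tail of $Y$ describes the noisiest configurations, which need not be the best. We look instead along the diagonal $z=te^{i\pi/4}$. There,
$$|e_z(u,w)|=e^{-tu/\sqrt2}, \tag{3}$$
so poor configurations fade out however noisy they are.

The variance survives only as a phase. The optimum can therefore disappear only if the phases of near-optimal configurations cancel. Theorem A.3 shows that settled noise never produces this cancellation.

When $\gamma=1$, for example, it is enough that the variance's deviation be $o(\sqrt u)$. To recover all four parameters, a deviation of $o(u^2)$ suffices for every $\gamma$, and no bound $cu^2$ with $c>0$ does (Proposition A.9).

### 2.3 The Unsettled Case

View the seed noise as a Brownian motion that starts at the mean and runs for time $\sigma^2$. Stop it early. Call its position the new mean, and its remaining time the new variance. The final score has not changed, but some of its randomness now belongs to the hyperparameters.

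The difficulty is to make this exchange produce a quadratic optimum with the smallest possible drift. We do so with explicit solutions of the heat equation (Theorem A.6). Near the resulting optimum, the variance takes just two values at each gap $u$, as if controlled by a binary hyperparameter. Its range over the whole search space can be as small as we like.

A smooth variance offers no protection either. In every dimension $d\ge2$, there is an impostor with a full-rank quadratic mean and an *affine* variance (Theorem A.7).

## 3 Checking the Theory

With six effective hyperparameters, the cancellation has a closed form. Sample $x$ uniformly from the unit ball in $\mathbb R^6$ and let $g(x)=\beta-\|x\|^2$, so that $U$ has density $3u^2$ on $[0,1]$. Add an independent binary hyperparameter, switched on with probability $p$, that raises the variance from $\sigma^2$ to $\sigma^2+U^2$. For $p>0$, the drift is $1=c_6$.

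Since $(1+s)e^{-s+s^2/2}$ has derivative $s^2e^{-s+s^2/2}$,
$$\mathbb E\,e_z(U,W)=\frac{3(2-3p)}{z^3}+\frac{3e^{-z}}{z^3}\Big[p(1+z)e^{z^2/2}-(1-p)(z^2+2z+2)\Big].$$
The first term comes from the optimum. The second comes from the edge of the search space and is exponentially small on the diagonal. At $p=2/3$, the optimum's term vanishes. Theorem A.6 completes this cancellation to an impostor by adjusting configurations away from the optimum.

## 4 Related Work

ATRS introduced the noisy quadratic, and Lourie et al. (2025; 2026) develop it as a tool for studying loss surfaces. Statistically, estimating $\beta$ is endpoint estimation under normal errors. Goldenshluger & Tsybakov (2004), Leng et al. (2019), and Brunel et al. (2021) study that problem with constant variance.

With varying variance, the score is a location–scale mixture of normals. The identifiability of such mixtures is an old question (Teicher, 1960; Bruni & Koch, 1985). Le et al. (2026) study obstructions to it that come from differential equations. Closest to our work, Nguyen & Nguyen (2026) characterize the compact supports on which the mixing measure is unique, using heat potentials and the exit of space–time Brownian motion. Thus, neither non-uniqueness itself nor the stopping idea in §2.3 is new here.

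Our contribution is the exact threshold for identifying the endpoint when the mixing measure is not unique. No condition on the support alone can give this threshold: the envelope $|W|\le U^2/2$ protects the optimum when $\gamma=6$ and fails to when $\gamma=8$.

We borrow several other ideas. Jin, Peng & Wang (2010) used the diagonal transform to estimate the null component of a heteroskedastic normal mixture. Testing a corner against complex exponentials is a technique from inverse source problems (Blåsten, 2018). Zeros of Hermite functions are known to govern Brownian exits through square-root boundaries (Breiman, 1967; Shepp, 1967), which explains their appearance here.

## 5 Conclusion

For identifying the best mean score, constant variance can be weakened to settled noise, and the bound on the drift can be weakened no further.

The thresholds are worst-case statements about identification, and we give no finite-sample rates. The impostors' search densities are part of the construction, and their concentration $\omega$ may be small. Our lower bounds concern inference from scores alone, which is how the noisy quadratic is fitted. They do not apply to methods that retrain configurations or use the hyperparameter values. Beyond the threshold, a valid and finite upper bound on the best performance needs such extra information or further assumptions.

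## References

- Anonymous. *An Asymptotic Theory of Random Search for Hyperparameters in Deep Learning.* Manuscript.
- Blåsten (2018). Nonradiating sources and transmission eigenfunctions vanish at corners and edges. *SIAM J. Math. Anal.* 50.
- Breiman (1967). First exit times from a square root boundary. *Fifth Berkeley Symposium.*
- Brunel, Klusowski & Yang (2021). Estimation of convex supports from noisy measurements. *Bernoulli* 27.
- Bruni & Koch (1985). Identifiability of continuous mixtures of unknown Gaussian distributions. *Ann. Probab.* 13.
- DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 12.
- Goldenshluger & Tsybakov (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statist. Probab. Lett.* 68.
- Jin, Peng & Wang (2010). A generalized Fourier approach to estimating the null parameters and proportion of nonnull effects in large-scale multiple testing. *J. Statist. Res.* 44.
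- Le, Bariletto, Rinaldo & Ho (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.
- Leng, Peng, Wang & Zhou (2019). Endpoint estimation for observations with normal measurement errors. *Extremes* 22.
- Lourie, He & Cho (2025). Hyperparameter loss surfaces are simple near their optima. *COLM.*
- Lourie, Cho, Ullrich & Lotfi (2026). Small-scale experiments: Are we there yet? arXiv:2608.11859.
- Nguyen & Nguyen (2026). Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.
- Shepp (1967). A first passage problem for the Wiener process. *Ann. Math. Statist.* 38.
- Teicher (1960). On the mixture of distributions. *Ann. Math. Statist.* 31.

## A Proofs & Theorems

### A.1 Hermite Functions

Let $H_\nu(y)=e^{y^2/4}D_\nu(y)$, where $D_\nu$ is the parabolic cylinder function. We use two published facts (DLMF, §12.2 and 12.5.6). The function $H_\nu(y)$ is entire in both arguments, and for $y>0$,
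$$H_\nu(y)=\mathbb E(y+iZ)^\nu$$
with the principal branch. Hence $H_0=1$, $H_1(y)=y$, and $H_\nu(y)\sim y^\nu$ as $y\to\infty$. Letting $y\downarrow0$ gives
$$H_\nu(0)=\cos(\tfrac{\pi\nu}2)\,\mathbb E|Z|^\nu\ \ (\nu>0),\qquad \partial_\nu H_\nu(0)\big|_{\nu=1}=-\sqrt{\pi/2},\qquad H_{-1}(0)=\sqrt{\pi/2}. \tag{4}$$

For $u>0$ and $w\ge0$, define $P_\nu(u,w)=\mathbb E(u+i\sqrt wZ)^\nu$. For $w>0$, this equals $w^{\nu/2}H_\nu(u/\sqrt w)$. Differentiation and Gaussian integration by parts give
$$\partial_uP_\nu=\nu P_{\nu-1},\qquad \partial_wP_\nu=-\tfrac12\nu(\nu-1)P_{\nu-2}. \tag{5}$$
Thus $\mathcal LP_\nu=0$, where $\mathcal L:=\frac12\partial_u^2+\partial_w$. For $|\nu|\le1$, the integrand has positive real part, so $P_\nu>0$. For $\nu\ge0$, we have $|P_\nu|\le\mathbb E(u+\sqrt w|Z|)^\nu$.

**Proposition A.1.** *For $\nu>1$, $H_\nu$ has a largest positive zero $y_\nu$, and $H_\nu'(y_\nu)>0$.*

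*Proof.* The equation $\mathcal LP_\nu=0$ reads $H_\nu''-yH_\nu'+\nu H_\nu=0$. Integrating the derivative of $e^{-y^2/2}(yH_\nu'-H_\nu)$ gives
$$H_\nu(0)=(1-\nu)\int_0^\infty ye^{-y^2/2}H_\nu(y)\,dy .$$
This is impossible if $H_\nu>0$ throughout $(0,\infty)$. Since $H_\nu$ is eventually positive, it has a largest positive zero. That zero is simple by uniqueness for the differential equation. $\square$

For $\gamma\ge5$, we set $c_\gamma=y_{\gamma/2-1}^{-2}$.

### A.2 The Settled Case

For $p>0$, $u>0$, and real $w$, integrate along the diagonal:
$$K_p(u,w)=\int_0^{\infty e^{i\pi/4}}z^{p-1}e_z(u,w)\,dz .$$

**Proposition A.2.** *The function $K_p$ and its derivatives in $p$ extend continuously to $\{u\ge0\}\setminus\{(0,0)\}$, and $K_p(ru,r^2w)=r^{-p}K_p(u,w)$ for $r>0$. If $w\le0$, then $K_p$ is real and positive. If $w>0$, then*
$$\operatorname{Im}K_p(u,w)=\sqrt{\pi/2}\;w^{-p/2}e^{-u^2/(2w)}H_{p-1}(u/\sqrt w). \tag{6}$$

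*Proof.* Rotate the ray to angle $0$ when $w\le0$, and to angle $3\pi/8$ when $w\ge0$. The integrand decays exponentially in the sector crossed, so the integral is unchanged. On the new ray, $|e_z|\le\exp(-c(|z|u+|z|^2|w|))$ for an absolute constant $c>0$. Dominated convergence gives the continuous extensions, including those with factors of $\log z$. Scaling $z$ gives homogeneity, and for $w\le0$ the new integrand is positive.

For $u,w>0$, deform the path into the segment $[0,u/w]$ followed by the half-line $z=(y+is)/\sqrt w$, where $y=u/\sqrt w$ and $s\ge0$. The segment contributes a real number. The half-line contributes
$$i\,w^{-p/2}e^{-y^2/2}\int_0^\infty(y+is)^{p-1}e^{-s^2/2}\,ds .$$
The real part of this integral is $\sqrt{\pi/2}\,H_{p-1}(y)$. The case $u=0$ follows by continuity. $\square$

**Theorem A.3.** *Suppose a tuning problem has parameters $(\omega,\beta,\gamma,\sigma)$ and its noise settles. Consider any second tuning problem with the same score distribution.*

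1. *The essential supremum of its mean is at least $\beta$.*
2. *If it has parameters $(\omega',\beta,\gamma',\sigma')$, then $\sigma'=\sigma$.*

*In particular, two problems with settled noise and the same score distribution have the same $\beta$ and $\sigma$.*

*Proof.* Let $(U',W')$ be the second problem's coordinates, measured from $(\beta,\sigma^2)$. If either claim fails, then $U'\ge0$ and $(U',W')$ is bounded away from the origin.

For $s>0$, we have $e_z(U+s,W+t)=e_z(s,t)\,e_z(U,W)$. By (2), (3), and Fubini's theorem, $\mathbb E\,\partial_p^jK_p(U+s,W+t)$ is unchanged when $(U',W')$ replaces $(U,W)$. Proposition A.2 then gives, for fixed $p$ and $j$,
$$\mathbb E\,\partial_p^jK_p(U+s,W+t)=O(1)\qquad\text{as }s\downarrow0,\ t\to0. \tag{7}$$
We contradict (7) in each case.

**Case $\gamma\le3$.** By Proposition A.2, $\operatorname{Im}K_2\ge0$ everywhere. On $[r,2r]\times[r^2,3r^2]$, it is at least a constant times $r^{-2}$. Taking $(s,t)=(r,2r^2)$ in (7) gives, for small $r$,
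$$\mathbb P(U\le r,\ |W|\le r^2)\le Cr^2 .$$
Fix $\varepsilon>0$ and set $r^2=\varepsilon u^{\gamma/2}$. Since $\gamma<4$ and $\kappa=0$, this event contains $\{U\le u\}$, up to a null set, when $u$ is small. By (1), $\omega\le C\varepsilon$. Letting $\varepsilon\downarrow0$ contradicts $\omega>0$.

**Case $\gamma\ge5$.** Fix $c\in(\kappa,c_\gamma)$ and $p=\gamma/2$. Consider $K_p(1,w)$ for $|w|\le c$. It is positive when $w\le0$. When $w>0$, its imaginary part is positive, since $w^{-1/2}>y_{p-1}$. So the imaginary part has a positive minimum on the compact set, if nonempty, where the real part is nonpositive. For small $\eta>0$, the function
$$h=\operatorname{Im}K_p+\eta\operatorname{Re}K_p$$
is therefore positive on the whole segment. By homogeneity, there is $\delta>0$ such that $h(u,w)\ge\delta u^{-p}$ whenever $|w|\le cu^2$.

For some $u_0>0$, the point $(U+s,W)$ lies in this region whenever $U\le u_0$. When $U>u_0$, $h(U+s,W)$ is uniformly bounded. Thus (7) and Fatou's lemma give $\mathbb E\,U^{-\gamma/2}<\infty$, which contradicts (1).

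**Case $\gamma=4$.** Fix $c\in(\kappa,1/(2\pi))$. Writing dots for derivatives in $p$, let
$$h=\operatorname{Im}\ddot K_2+\eta\operatorname{Re}\dot K_2 .$$
Put $R=\sqrt{u^2+|w|}$, $\ell=\log(1/R)$, and $\theta=(u/R,w/R^2)$. Then $\theta$ ranges over a compact arc and $K_p(u,w)=e^{p\ell}K_p(\theta)$. Hence
$$\frac{R^2h(u,w)}{\ell}=\ell\operatorname{Im}K_2(\theta)+2\operatorname{Im}\dot K_2(\theta)+\eta\operatorname{Re}K_2(\theta)+O(1/\ell). \tag{8}$$

Let $u\downarrow0$ with $|w|\le c\rho_4(u)$. Then $u\le R\le u\sqrt{1+c\log^2(1/u)}$, so $\ell\sim\log(1/u)$ and $\ell u/R\ge c^{-1/2}-o(1)$. We claim that (8) has a positive limit inferior for small $\eta>0$. Take a sequence attaining the limit inferior, along which $\theta\to(\theta_1,\theta_2)$.

- If $\theta_2\le0$, the first term is nonnegative, the second tends to 0, and the third has a positive limit.
- If $\theta_1,\theta_2>0$, the first term tends to infinity and the others are bounded.
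- If $\theta\to(0,1)$, then (6) and (4) give $\operatorname{Im}K_2(\theta)\sim\sqrt{\pi/2}\,u/R$ and $\operatorname{Im}\dot K_2(0,1)=-\pi/2$. The limit is at least $\sqrt{\pi/(2c)}-\pi-\eta|K_2(0,1)|$. This is positive for small $\eta$, because $c<1/(2\pi)$.

The claim follows, so $h\ge\delta/(u^2\log(1/u))$ in this region for small $u$. Since $\rho_4$ increases near 0, the region contains $(U+s,W)$ when $U$ and $s$ are small. As before, (7) and Fatou's lemma give
$$\mathbb E\left[\frac{\mathbf 1\{U\le u_0\}}{U^2\log(1/U)}\right]<\infty$$
for some small $u_0$. By (1) and integration by parts, this expectation diverges like $\int_0 du/(u\log(1/u))$, a contradiction. $\square$

### A.3 The Unsettled Case

First we build a signed measure that looks like a quadratic optimum and contributes nothing to the score distribution. Throughout, $\chi(u)\in[0,1]$ is a smooth cutoff equal to 1 for $u\le u_0/2$ and to 0 for $u\ge3u_0/4$.

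**Proposition A.4.** *Let $\kappa=c_\gamma$ if $\gamma\ge4$, and let $\kappa>0$ be arbitrary if $\gamma\le3$. There is an increasing function $w_*(u)\sim\kappa\rho_\gamma(u)$ such that, for every small $u_0>0$, some finite signed measure $\lambda$ on $\Omega=\{0<u\le u_0,\ 0\le w\le w_*(u)\}$ has these properties.*

1. *$\int e_z\,d\lambda=0$ for all $z$.*
2. *$\lambda$ is a positive measure on the curves $w=0$ and $w=w_*(u)$, with positive density on both near 0, plus a bounded planar density supported in $\{u\ge u_0/2\}$.*
3. *Its $u$-marginal has a continuous density on $(0,\infty)$, asymptotic to a positive multiple of $u^{\gamma/2-1}$ at 0.*

*Proof.* Suppose we have a smooth curve $w_*$ and a smooth function $\Psi$ on $\Omega$ such that $\mathcal L\Psi=0$, $\Psi$ vanishes on $w=w_*(u)$, and $\Psi$ and $\Psi_u$ are bounded. Define
$$m_0(u)=\Psi(u,0),\qquad m_1(u)=\tfrac12w_*'(u)\,\Psi_u(u,w_*(u)).$$
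Let $\psi=\chi\Psi$. Give $\lambda$ mass $\chi m_0\,du$ on the lower curve, mass $\chi m_1\,du$ on the upper curve, and density $\mathcal L\psi=\chi'\Psi_u+\frac12\chi''\Psi$ between them.

Write $e=e_z$. Since $e_w=\frac12e_{uu}$,
$$e\,\mathcal L\psi=\tfrac12\partial_u(e\psi_u-e_u\psi)+\partial_w(e\psi).$$
Therefore $J(u)=\frac12\int_0^{w_*(u)}(e\psi_u-e_u\psi)\,dw$ satisfies
$$J'(u)=\chi m_0\,e(u,0)+\chi m_1\,e(u,w_*(u))+\int_0^{w_*(u)}e\,\mathcal L\psi\,dw .$$
As $J(0+)=J(u_0)=0$, property 1 holds. Properties 2 and 3 hold if $m_0,m_1>0$ and $m_0+m_1\sim Cu^{\gamma/2-1}$ with $C>0$. It remains to choose $\Psi$. In each case, smoothness, boundedness, and $\mathcal L\Psi=0$ follow from §A.1.

**Case $\gamma\ge5$.** Take $\nu=\gamma/2-1$, $\Psi=P_\nu$, and $w_*(u)=c_\gamma u^2$. Then $m_0=u^\nu$. By Proposition A.1, $m_1=c_\gamma^{(\nu+1)/2}H_\nu'(y_\nu)\,u^\nu$ is also positive.

**Case $\gamma\le3$.** Take $\nu=4/\gamma\in\{4,2,4/3\}$, so that $H_\nu(0)\ne0$ by (4). Let
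$$\Psi=u-\kappa^{-\nu/2}P_\nu/H_\nu(0).$$
With $y=u/\sqrt w$ and $\xi=\kappa^{-\nu/2}w^{(\nu-1)/2}$, the equation $\Psi=0$ becomes $y=\xi H_\nu(y)/H_\nu(0)$. The implicit function theorem gives a smooth solution $y(\xi)$ with $y(0)=0$ and $y'(0)=1$. Inverting $u=\sqrt w\,y(\xi)$ yields
$$w_*\sim\kappa u^{\gamma/2},\qquad w_*'\sim\tfrac\gamma2\kappa u^{\gamma/2-1}.$$
By (5), $\Psi_u\to1$ at the origin. So $m_1\sim\frac\gamma4\kappa u^{\gamma/2-1}$, while $m_0\sim u=o(m_1)$.

**Case $\gamma=4$.** Take
$$\Psi=\int_0^1tP_{1+t}\,dt .$$
By (5) and the positivity of $P_\nu$ for $|\nu|\le1$, we have $\Psi_u>0$ and $\Psi_w<0$.

Put $\ell=\frac12\log(1/w)$ and $y=u/\sqrt w$. By (4), $H_{1+t}(y)=y-\sqrt{\pi/2}\,t+O(t^2+ty)$ for $t,y\in[0,1]$. At $y=\xi/\ell$ with $\xi>0$ fixed,
$$\Psi=\sqrt w\int_0^1te^{-t\ell}H_{1+t}(y)\,dt=\frac{\sqrt w}{\ell^3}\Big(\xi-\sqrt{2\pi}+O(1/\ell)\Big).$$
For small $w$, then, $\Psi$ has a unique zero $u\sim\sqrt{2\pi w}/\ell$. This zero is smooth and increasing in $w$ by the implicit function theorem. Its inverse satisfies $w_*(u)\sim u^2\log^2(1/u)/(2\pi)$.

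Along this curve, $y\to0$ and $\ell\to\infty$. Substituting $t=s/\ell$ and using (4),
$$\Psi_u=\int_0^1t(1+t)e^{-t\ell}H_t(y)\,dt\sim\ell^{-2},$$
$$-\Psi_w=\frac1{2\sqrt w}\int_0^1t^2(1+t)e^{-t\ell}H_{t-1}(y)\,dt\sim\frac{\sqrt{\pi/2}}{\sqrt w\,\ell^3}.$$
Since $w_*'=-\Psi_u/\Psi_w$, we obtain $m_1\sim u/(2\pi)$. Finally, $m_0=\int_0^1tu^{1+t}dt$ is positive and $o(u)$. $\square$

Next we make room for the negative part of $\lambda$. For the rest of §A.3, fix a *target* $Y_0=M+\sigma_0Z$, where $\sigma_0>0$ and $M\le\beta_0$ is bounded and independent of $Z$. Every noisy quadratic with positive noise has this form. Also fix any
$$\beta>\beta_0,\qquad 0<\sigma<\sigma_0 .$$
Measured from $(\beta,\sigma^2)$, the target has coordinates $U_0=\beta-M$ and $T=\sigma_0^2-\sigma^2$. Take $0<u_0<\beta-\beta_0$ and $b_0>\operatorname{ess\,sup}U_0$.

**Proposition A.5.** *Let $f$ be a bounded probability density supported on $[T/2,T']$, where $T'<\sigma_0^2$. There is a bounded probability density $q$, supported in $[u_0/8,b_0+1]\times[T-T',T]$, such that:*

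1. *$\int e_z\,q=\mathbb E\,e_z(U_0,T)$ for all $z$;*
2. *$q$ is continuous in $u$, and is continuous on $\mathbb R^2$ if $f$ is continuous on $\mathbb R$;*
3. *for some $c>0$, $q(u,w)\ge c\,f(T-w)$ whenever $u_0/2\le u\le u_0$.*

*Proof.* Start a Brownian motion $B$ at $U_0$. Independently, draw $S$ with density $f$, and barriers $a\in[u_0/8,u_0/4]$ and $b\in[b_0,b_0+1]$ whose densities $f_a,f_b$ are continuous on $\mathbb R$. Let $\tau$ be the earlier of $S$ and the exit time from $(a,b)$. The process $e_z(B_t,T-t)$ is a martingale and $\tau$ is bounded. So the law of $(B_\tau,T-\tau)$ has property 1.

Let $p_t^{a,b}$ be the transition density of Brownian motion killed outside $(a,b)$. Let $\pi_t^{a,b}(x,u)$ be the density of the time of exit through the endpoint $u$, starting from $x$. Separating the three ways to stop,
$$q(u,T-t)=f(t)\,\mathbb E\,p_t^{a,b}(U_0,u)+\mathbb P(S>t)\Big[f_a(u)\,\mathbb E\,\pi_t^{u,b}(U_0,u)+f_b(u)\,\mathbb E\,\pi_t^{a,u}(U_0,u)\Big].$$
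These kernels are given by the standard method-of-images series. They are continuous in all arguments for $t>0$, and $p_t^{a,b}$ is positive inside $(a,b)$. Also, $\pi_t\to0$ uniformly as $t\downarrow0$, because $U_0$ is bounded away from the barriers. Since $f$ vanishes near 0, boundedness and properties 2 and 3 follow by compactness. $\square$

**Theorem A.6.** *Fix any target, $\beta>\beta_0$, $\sigma\in(0,\sigma_0)$, and integer $\gamma\ge1$. Let $\kappa=c_\gamma$ if $\gamma\ge4$, and let $\kappa>0$ be arbitrary if $\gamma\le3$. For some $\omega>0$, there is a tuning problem with parameters $(\omega,\beta,\gamma,\sigma)$ and drift $\kappa$ whose score has exactly the distribution of $Y_0$.*

*Its mean is $\beta-\|x\|^2$, where $x\in\mathbb R^\gamma$ has a continuous, compactly supported density that is positive at 0. Its variance lies in $[\sigma^2,\sigma_0^2]$ and is a measurable function of $\|x\|$ and one further independent, uniform hyperparameter.*

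*Proof.* Choose $u_0$ small enough for Proposition A.4 and so that $w_*(u_0)<T/2$. Apply Proposition A.5 with $f$ uniform on $[T/2,T]$. The negative part of $\lambda$ is a bounded density, supported where $q$ is bounded below. Also, $\lambda$ has total mass $\int e_0\,d\lambda=0$. So $q+\varepsilon\lambda$ is a probability measure for small $\varepsilon>0$.

Let $(U,W)$ have this law. Then $0\le W\le T$, and by (2) the score distribution is that of $Y_0$. On $\{u<u_0/8\}$ the law equals $\varepsilon\lambda$, so (1) holds and the drift is $\kappa$.

The density $f_U$ of $U$ is continuous on $(0,\infty)$ and asymptotic to $Cu^{\gamma/2-1}$ at 0. Let $x$ be $\sqrt U$ times an independent uniform unit vector. Its density is proportional to $f_U(\|x\|^2)\|x\|^{2-\gamma}$, which extends continuously to a positive value at 0. Finally, generate $W$ from the extra uniform hyperparameter by its conditional quantile function given $U$. $\square$

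The same method gives a smooth impostor with no extra hyperparameter. Its drift is infinite.

**Theorem A.7.** *Fix any target, $\beta>\beta_0$, $\sigma\in(0,\sigma_0)$, and $d\ge2$. There are $A>0$, a compact convex set $\mathbb X\subset\mathbb R^d$ with 0 in its interior, and a continuous search density on $\mathbb X$, positive at 0, such that*
$$g(x)=\beta-\|x\|^2,\qquad v(x)=\sigma^2+Ax_1>0$$
*give exactly the score distribution of $Y_0$.*

*Proof.* Let $\delta=\min(T,\sigma^2)/2$. Apply Proposition A.5 with $f$ continuous and positive exactly on $(T/2,T+\delta)$. Choose $A$ with $T^2/A^2<u_0/8$. Set $n=(d+1)/2$ and
$$\phi_1=u-\frac{w^2}{A^2},\qquad \phi_2=u+u_0-\frac{8u_0w^2}{\delta^2},\qquad \Psi=e^{\Lambda w}(\phi_1)_+^n(\phi_2)_+^3 .$$
Where $\Psi>0$ and $u\le u_0$, we have $|w|<\delta/2$ and $\mathcal L\Psi=e^{\Lambda w}\phi_1^{n-2}\phi_2N$, with
$$N=\tfrac12n(n-1)\phi_2^2+3n\phi_1\phi_2+3\phi_1^2+\phi_1\phi_2\big(n\phi_2\,\partial_w\phi_1+3\phi_1\,\partial_w\phi_2\big)+\Lambda\phi_1^2\phi_2^2 .$$
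The fourth term has absolute value at most $\frac18(\phi_1^2+\phi_2^2)+C\phi_1^2\phi_2^2$. Since $n\ge3/2$, a large $\Lambda$ gives $N\ge\frac14(\phi_1^2+\phi_2^2)$.

Let $\lambda=\mathcal L(\chi\Psi)$. The function $\chi\Psi$ is compactly supported and $C^1$, and its $u$-derivative is absolutely continuous in $u$. Integration by parts gives $\int e_z\,\lambda=0$. The negative part of $\lambda$ is bounded and supported in $[u_0/2,u_0]\times[-\delta/2,\delta/2]$, where $q$ is bounded below. For small $\varepsilon>0$, then, $q+\varepsilon\lambda$ is a probability density with the required score distribution.

The map $x\mapsto(\|x\|^2,Ax_1)$ sends Lebesgue measure to the density $C'\phi_1^{n-2}$ on $\{\phi_1>0\}$. So take the search density to be $(q+\varepsilon\lambda)/(C'\phi_1^{n-2})$, evaluated at $(\|x\|^2,Ax_1)$, on
$$\mathbb X=\{\|x\|^2\le b_0+1,\ -\delta\le Ax_1\le T\}.$$
Near $\phi_1=0$, $q$ vanishes and the power of $\phi_1$ cancels against that in $\lambda$. The search density therefore extends continuously to $\mathbb X$. It is positive at 0, where $\phi_2N>0$. $\square$

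**Corollary A.8.** *Fix $\gamma$ and $\kappa$ as in Theorem A.6. Suppose $\bar\beta$ is computed from the scores alone, and $\mathbb P(\bar\beta\ge\beta)\ge1-\delta$ for every problem with this $\gamma$ and drift at most $\kappa$. If the scores follow a noisy quadratic with positive noise, then $\mathbb P(\bar\beta=\infty)\ge1-\delta$, whatever the sample size.*

*Proof.* By Theorem A.6, the same distribution of scores arises for every $\beta>\beta_0$. Let $\beta\to\infty$. $\square$

### A.4 The Remaining Parameters

**Proposition A.9.** *Suppose a problem has parameters $(\omega,\beta,\gamma,\sigma)$ and $\operatorname{ess\,sup}_{U\le u}|W|/U^2\to0$. Then, for $z=te^{i\pi/4}$ and $t\to\infty$,*
$$\mathbb Ee^{zY}\sim\omega\,\Gamma(\tfrac\gamma2+1)\,z^{-\gamma/2}e^{\beta z+\sigma^2z^2/2}. \tag{9}$$
*Among such problems, the score distribution determines all four parameters. For every $c>0$, it fails to determine $\omega$ among problems with $|W|\le cU^2$.*

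*Proof.* By (1) and dominated convergence,
$$\mathbb Ee^{-zU}=z\int_0^\infty e^{-zu}\,\mathbb P(U\le u)\,du\sim\omega\,\Gamma(\tfrac\gamma2+1)\,z^{-\gamma/2}.$$
On the diagonal, $|e_z(U,W)-e^{-zU}|\le t^2|W|e^{-tU/\sqrt2}$. For any $\varepsilon>0$, the expectation of this bound is at most $\varepsilon\,\mathbb E[t^2U^2e^{-tU/\sqrt2}]$ plus an exponentially small term. By (1), this is $O(\varepsilon t^{-\gamma/2})$, which proves (9). The modulus of (9) determines $\beta$, $\gamma$, and $\omega$. Such noise settles, so Theorem A.3 determines $\sigma$.

For the last claim, take a constant-variance problem with parameters $(\omega,\beta,\gamma,\sigma)$ and gap $U_0$. Shrink $c$ so that $cU_0^2<\sigma^2$. Run a Brownian motion from $U_0$, and let $\tau$ be the earlier of $cU_0^2/4$ and its exit time from $[U_0/2,2U_0]$. By optional stopping, $(U,W)=(B_\tau,-\tau)$ gives the same score distribution, and $|W|\le cU^2$.

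By Brownian scaling, $U=RU_0$, where $R\in[1/2,2]$ is independent of $U_0$, nonconstant, and has mean 1. The new concentration is therefore $\omega\,\mathbb ER^{-\gamma/2}$, which exceeds $\omega$ by Jensen's inequality. $\square$
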